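\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Approximability of Metric Age-Optimal UAV Scheduling with Battery Recharging and Polynomial Age Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A UAV fetches data from sensor nodes (SNs), brings them to a base station, and recharges there. The goal is to minimize the average cost of the age of information (AoI) over a finite horizon. Ahani, Yuan, and Zhao proved this problem NP-hard. We study its approximability when time is slotted, travel times and energies are symmetric metrics, and costs are nondecreasing and scale at most like the $p$th power of AoI, for an integer $p\ge1$. We prove that every factor below $(p+1)!$ is NP-hard to achieve. This bound is exact for a uniform scenario with an arbitrary constant battery capacity. For SN-specific costs and any capacity and recharging function, we give a deterministic $(Cp)^p$-approximation, where $C$ is an absolute constant. Running times are polynomial in the input size and the number of slots. Hence the best achievable factor in this model is $(\Theta(p))^p$ unless $\mathrm{P}=\mathrm{NP}$.
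\end{abstract}

\section{Introduction}
\subsection{Motivations}
A UAV can keep a base station (BS) informed about sensor nodes (SNs) that have no link to it. The quality of this service is measured by the age of information (AoI), the time since the newest data held by the BS were sensed. In~\cite{ahani}, Ahani, Yuan, and Zhao formulated age-optimal UAV scheduling (AUS), in which one chooses the SNs of each trip and the recharging time between trips. They proved that AUS is NP-hard, treated a symmetric special case, and proposed a graph labeling heuristic.

The works~\cite{tripathi,lin,asghar} give guarantees for related routing problems. In~\cite{tripathi}, an agent with no battery limit walks on a graph and relays data instantly. Minimizing average AoI is shown to be NP-hard, and approximable within $2$ for equal weights and within eight times a mixing time for general weights. In~\cite{lin}, a drone repeats one Hamiltonian circuit through a server, and the maximum AoI is approximated within $1.5$. In~\cite{asghar}, recharging is included, with fleet size and maximum weighted latency as objectives. When there is neither routing nor a battery, memoryless random schedules are within a factor of $2$ of the optimal average age~\cite{cohen,talak}.

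These results do not tell how well AUS can be approximated. The reduction in~\cite{ahani} uses a cost that jumps from zero to a positive value. It thereby excludes any finite factor for unrestricted AUS, but does not address costs such as AoI itself or its square. For such costs we know of no earlier constant-factor algorithm for AUS, nor of an inapproximability bound.

\subsection{Contributions}
We consider slotted AUS with symmetric metric travel times and energies, and costs of degree $p$ as defined in Section~\ref{sec:model}. We obtain three results.
\begin{itemize}
\item Approximation within $(p+1)!-\varepsilon$ is NP-hard (Theorem~\ref{thm:hard}). This holds in a uniform scenario where every SN has cost $x^p$, energy equals flying time, recharging is linear, and the capacity is a constant depending on $p$ and $\varepsilon$. For plain average AoI, the bound is $2-\varepsilon$.
\item For every constant capacity, the uniform scenario can be approximated within $(p+1)!+\varepsilon$ (Theorem~\ref{thm:uniform}).
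\item With SN-specific costs, unrelated time and energy metrics, and any capacity and recharging function, AUS can be approximated within $(Cp)^p$ (Theorem~\ref{thm:alg}). The battery constraint is met exactly. In particular, weighted average AoI admits a constant factor. As $(p+1)!\ge(p/3)^p$, the guarantee is optimal up to the value of $C$ unless $\mathrm{P}=\mathrm{NP}$.
\end{itemize}

The proofs use several earlier ideas. The covering gap behind the reduction is due to Feige~\cite{feige}. It was applied to min-sum set cover in~\cite{flt}, and a factor of order $p$ arises for $L_p$ set cover in~\cite{golovin}. In those problems the sets are arbitrary, whereas we must realize them as trips in a metric. Geometric scales of distance slack, and the regret of a path, come from algorithms for distance-constrained routing~\cite{nr,fs}. Our algorithms sample trips independently, in the spirit of~\cite{cohen,talak}. Dropping an unaffordable trip resembles best-effort updating with harvested energy~\cite{wu}.

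\section{System Model}\label{sec:model}
We use the model of~\cite{ahani} with unit time slots, and write $[n]=\{1,\dots,n\}$. The SNs are indexed by $[S]$, the BS has index $0$, and the horizon has $T$ slots. Flying from $i$ to $j\ne i$ takes time $t_{ij}$ and energy $b_{ij}$, both positive integers. We assume that each of the two matrices is symmetric and satisfies the triangle inequality. The battery has integer capacity $B$.

A schedule fills $[0,T]$ with trips and stays, in any order. A \emph{trip} $R$ leaves the BS, visits some SNs, and returns. It has duration $t(R)$ and uses energy $b(R)$, which must be in the battery at departure. A \emph{stay} of $w$ slots at the BS changes the battery level from $A$ to $\min\{B,A+g(w)\}$, where $g:[T]\to[0,B]$ is the recharging function. The UAV starts at the BS with a full battery.

Data are timestamped when the SN is visited and delivered when the trip ends. The AoI $a(s,t)$ is $t$ minus the newest timestamp of SN $s$ delivered by time $t$. All initial timestamps are zero. AUS is to minimize
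\begin{equation}\label{eq:cost}
\frac1{ST}\sum_{s=1}^S\int_0^T f_s(a(s,t))\,dt ,
\end{equation}
and $\OPT$ denotes the minimum. The costs have \emph{degree $p$}, for an integer $p\ge1$, if each $f_s$ is nonnegative and nondecreasing, and
\begin{equation}\label{eq:degree}
f_s(\theta x)\le\theta^pf_s(x)\qquad(\theta\ge1,\ x>0).
\end{equation}
This covers polynomials of degree at most $p$ with nonnegative coefficients. With $p=1$ it covers all nonnegative, nondecreasing concave costs.

The input lists the rational numbers $g(k)$, $f_s(k)$, and $\int_0^kf_s$ for $k\in[T]$. Thus polynomial time allows polynomial dependence on the number of slots, as in~\cite{ahani}.

\begin{definition}
Uniform AUS, denoted by U-AUS$(p,B)$, is the case of capacity $B$ with $b_{ij}=t_{ij}$, $g(w)=\min\{B,w\}$, and $f_s(x)=x^p$ for all SNs.
\end{definition}

\section{Complexity Analysis}
\begin{theorem}\label{thm:hard}
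For every integer $p\ge1$ and $\varepsilon\in(0,1)$, there is a constant $B$ such that approximating U-AUS$(p,B)$ within $(p+1)!-\varepsilon$ is NP-hard. This holds even if $(1-\varepsilon)B/2\le t_{0s}\le B/2$ for every SN $s$.
\end{theorem}

We reduce from a covering problem, whose sets become routes through the SNs. The obstacle is that a trip can change route wherever two routes meet. We therefore color the routes and choose distances so that the battery permits a change only to a smaller color. The number of changes is then bounded, and on long routes they give little advantage.

Fix $\eta\in(0,1/2)$. Symbols introduced in this section are local to it. The first lemma is the covering gap of~\cite{feige,flt}. We include a proof because we need bounded degrees.

\begin{lemma}\label{lem:cover}
There is a constant $\Delta$ for which the following is NP-hard. Given an even integer $m>0$ and a hypergraph $(V,\mathcal E)$ with nonempty, possibly repeated edges, whose edge sizes and degrees are at most $\Delta$, distinguish between two cases.

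Yes: some $m$ vertices meet all edges.

No: every $U\subseteq V$ misses at least a fraction $\exp(-|U|/m)-\eta$ of the edges.
\end{lemma}
\begin{proof}
A label cover instance is a biregular bipartite graph with left alphabet $\Sigma$, right alphabet $\Sigma'$, and a map $\pi_{lv}:\Sigma\to\Sigma'$ for each adjacent pair. A labeling satisfies the pair if $\pi_{lv}$ sends the label of $l$ to that of $v$. For every $\gamma>0$, it is NP-hard to distinguish instances in which all pairs can be satisfied from those in which at most a fraction $\gamma$ can. This holds with degrees and alphabet sizes bounded in terms of $\gamma$~\cite{raz,feige}. Taking two copies, we assume that the number $m$ of left vertices is even.

Let $V$ consist of all pairs $(l,a)$ of a left vertex and a label $a\in\Sigma$. For each right vertex $v$, each $k$-tuple $(l_1,\dots,l_k)$ of its neighbors, and each $z:\Sigma'\to[k]$, create the edge
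\[
\{(l_i,a): i\in[k],\ z(\pi_{l_iv}(a))=i\}.
\]
Sizes and degrees are bounded in terms of $k$ and $\gamma$. A labeling that satisfies all pairs gives $m$ vertices meeting all edges. An empty edge thus certifies unsatisfiability, and we may assume there is none.

Suppose that at most a fraction $\gamma$ can be satisfied. Let $\alpha=|U|/m$. We may assume $\alpha\le\ln(1/\eta)$. Put $U_l=\{a:(l,a)\in U\}$, choose an edge uniformly, and put $P_i=\pi_{l_iv}(U_{l_i})$. Each $l_i$ is uniform, so for any $M>0$, some $|U_{l_i}|$ exceeds $M$ with probability at most $k\alpha/M$.

For $i\neq j$, the event that $|U_{l_i}|,|U_{l_j}|\le M$ and $P_i\cap P_j\ne\emptyset$ has probability at most $M^2\gamma$. To see this, label each $l$ randomly from $U_l$, and label each $v$ by projecting an independent random label from the list of a random neighbor. The expected fraction of satisfied pairs is at least $M^{-2}$ times that probability.

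If the $P_i$ are disjoint, the edge misses $U$ with probability $(1-1/k)^{\sum_i|P_i|}$ over $z$. Since $|P_i|\le|U_{l_i}|$, Jensen's inequality shows that the missed fraction is at least
\[
(1-1/k)^{k\alpha}-k\alpha/M-k^2M^2\gamma .
\]
Choose $k$ large, then $M$ large, and then $\gamma$ small.
\end{proof}

Next we build a gadget of constant size. Set
\[
W=\Delta^2+1,\quad L=\lceil16W^4/\eta^2\rceil,\quad J=\lceil W/\eta\rceil ,
\]
and $H=WLJ$. We use words over $[W]$ of length at most $H$, and call the words in $X=[W]^H$ \emph{leaves}. The $H$ positions are divided into consecutive \emph{rounds} of $W$ positions, and the rounds into $J$ consecutive \emph{blocks} of $L$ rounds. For $Y\subseteq X$, let $Y[y]$ be the fraction of the leaves with prefix $y$ that belong to $Y$.

A \emph{site} is a pair $(y,i)$ with $|y|<H$ and $i\in[W^{H-|y|-1}]$. It has \emph{class} $(j,\kappa)$ if position $|y|+1$ is the $\kappa$th position of a round in block $j$. There are $|X|/W$ sites for each length $|y|$, and hence $L|X|/W$ in each class. Let $z_j$ be the prefix of a uniform leaf that ends just before an independent uniform round of block $j$.

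\begin{lemma}\label{lem:gadget}
For all $y$ with $|y|<H$ and all $c\in[W]$, the leaves with prefix $yc$ can be enumerated as $\varphi(y,i,c)$, $i\in[W^{H-|y|-1}]$, so that the following holds. For every class $(j,\kappa)$ and all $Y_1,\dots,Y_W\subseteq X$, the fraction of sites $(y,i)$ of this class with $\varphi(y,i,c)\notin Y_c$ for all $c$ is at least
\[
\E\prod_{c=1}^W(1-Y_c[z_j])-2\eta .
\]
\end{lemma}
\begin{proof}
Choose all enumerations independently and uniformly. Fix the class and the sets. Extend $z_j$ along its leaf by $\kappa-1$ letters to obtain $y$, and by $\kappa$ letters to obtain $y^+$. The expected fraction in question is $\E\prod_c(1-Y_c[yc])$.

Along the prefixes of a uniform leaf, $Y_c[\cdot]$ is a martingale in $[0,1]$. Its increments are orthogonal and the round is one of $L$, so $\E(Y_c[y^+]-Y_c[z_j])^2\le1/L$. Given $y$, we have $y^+=yc$ with probability $1/W$. Hence $\E|Y_c[yc]-Y_c[z_j]|\le W/\sqrt L$. Replacing every $Y_c[yc]$ by $Y_c[z_j]$ therefore changes the expected product by at most $W^2/\sqrt L\le\eta$.

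Now reveal, one at a time, the $L|X|$ entries of the enumerations used by this class. Exchanging two entries of an enumeration affects two sites. Each revealed entry thus changes the conditional expectation of the number of counted sites by at most $2$. By Azuma's inequality, the fraction falls more than $\eta$ below its mean with probability at most
\[
\exp\big(-\eta^2L|X|/(8W^2)\big)\le\exp(-2W^2|X|).
\]
There are $JW2^{W|X|}\le|X|2^{W|X|}$ choices of class and sets, so a union bound proves the lemma.
\end{proof}

The gadget depends only on $\eta$, and can be found by exhaustive search. Take an instance of Lemma~\ref{lem:cover}. By greedy coloring, find $c:V\to[W]$ that is injective on every edge, and $\kappa:\mathcal E\to[W]$ such that edges of equal color are disjoint. We create two kinds of SNs.
\begin{itemize}
\item For each leaf $x$ there is a \emph{terminal} SN, located at the word $x$.
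\item For each edge $e$, block $j$, and site $(y,i)$ of class $(j,\kappa(e))$, there is an \emph{ordinary} SN $(e,y,i)$. It is located at $y$ and belongs to block $j$.
\end{itemize}
Terminals form at most a fraction $W/L\le\eta$ of all SNs.

For $u\in V$ and $x\in X$, the \emph{route} $(u,x)$ consists of terminal $x$ and all $(e,y,i)$ with $u\in e$ and $\varphi(y,i,c(u))=x$. Its SNs are located at prefixes of $x$. These prefixes are distinct, since $y$ determines $\kappa(e)$, hence $e$, and also $i$. We order the route by increasing prefix length.

Order all words lexicographically, with each word before its extensions. If $n$ words come after $y$, put
\[
\omega(y)=(4H)^n,\qquad \sigma(y)=H\omega(y).
\]
The \emph{height} $\sigma(s)$ of an SN is the value of $\sigma$ at its location. Heights decrease along each route. Let $B=2\lceil\max_y\sigma(y)/\eta\rceil$, which is a constant.

Join the BS to each SN $s$ by a link of length $B/2-\sigma(s)$. Join consecutive SNs $s,s'$ of route $(u,x)$ by a link of length $\sigma(s)-\sigma(s')+\omega(x)$, and call $\omega(x)$ its \emph{toll}. Let $t_{ij}=b_{ij}$ be the shortest-path distances in this undirected graph. Then $(1-\eta)B/2\le t_{0s}\le B/2$ for every $s$.

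\begin{lemma}\label{lem:trips}
(a) Any two routes $(u,x)$ and $(u',x)$ can be covered by one trip of length at most $B$.

(b) For every trip of length at most $B$, there are families of routes $\mathcal F_1,\dots,\mathcal F_J$ with $\sum_j|\mathcal F_j|\le2(J+W)$, such that every visited SN of block $j$ lies on a route of $\mathcal F_j$.
\end{lemma}
\begin{proof}
For (a), follow one route to terminal $x$ and the other one back. The length is at most $B-2\sigma(x)+2H\omega(x)=B$.

For (b), expand the trip into a walk along links. It meets the BS only at its ends, since four BS links are longer than $B$ in total. Let $s^*$ be a lowest SN of the walk, located at $y^*$. Split the walk at $s^*$, and read both halves from the BS towards $s^*$. The length of the walk is $B-2\sigma(y^*)$, plus all tolls, plus twice the height gained on ascending links between SNs. The last two terms thus total at most $2\sigma(y^*)$.

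An ascending link would gain at least $(4H-1)\sigma(y^*)$, so there is none. Hence all SNs of the walk are located at prefixes of $y^*$. Moreover, if the walk uses a link of route $(u,x)$, then $y^*$ does not come after $x$. Otherwise the toll would be at least $4H\omega(y^*)=4\sigma(y^*)$.

Suppose that one half enters $(e,y,i)$ on route $(u,x)$ and leaves on a different route $(u',x')$. Each vertex of $e$ has exactly one route through this SN. Thus $u\ne u'$, and so $c(u)\ne c(u')$. The next SN is located at a prefix of $x'$ longer than $y$, so $y^*$ begins with $yc(u')$. Since $x$ begins with $yc(u)$ and $y^*$ does not come after $x$, we get $c(u')<c(u)$.

Each half therefore splits into at most $W$ segments, each on one route. The segment index and the block index are nondecreasing along the half, so at most $J+W$ pairs of a segment and a block occur. For each such pair, put the route of the segment into the family of the block.
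\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $N=m|X|\ge1/\eta$ and $\Lambda=BN$. Set $T=\lceil A/\eta\rceil\Lambda$, for a constant $A$ chosen below. The instance is constructed in polynomial time.

In the Yes case, let $U$ be a set of $m$ vertices meeting all edges. The $N$ routes in $U\times X$ contain every SN, and by Lemma~\ref{lem:trips}(a) they are covered by $N/2$ trips. Allot $2B$ slots to each trip and the stay that follows it, which refills the battery. Repeat with period $\Lambda$. Every SN is then delivered at intervals of $\Lambda$, with AoI at most $B$ on delivery. Therefore
\begin{equation}\label{eq:yes}
\OPT\le\frac1\Lambda\int_0^\Lambda(x+B)^pdx\le\frac{(1+\eta)^{p+1}\Lambda^p}{p+1}.
\end{equation}

In the No case, consider a family $\mathcal F$ of routes and a block $j$. Put $Y^u=\{x:(u,x)\in\mathcal F\}$. Draw $z_j$, and then put each $u$ into a set $U$ independently with probability $Y^u[z_j]$. We have $\E|U|=|\mathcal F|/|X|$.

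For an edge $e$, apply Lemma~\ref{lem:gadget} to class $(j,\kappa(e))$, with $Y_{c(u)}=Y^u$ for $u\in e$ and all other sets empty. It shows that $\mathcal F$ misses at least a fraction $\Pr(U\cap e=\emptyset)-2\eta$ of the SNs of $e$ in block $j$. Average over $e$, and use Lemma~\ref{lem:cover} and Jensen's inequality. Then $\mathcal F$ misses at least a fraction $\exp(-|\mathcal F|/N)-3\eta$ of block $j$.

The blocks have equal sizes. By Lemma~\ref{lem:trips}(b) and convexity, any $n$ feasible trips therefore miss at least a fraction
\begin{equation}\label{eq:miss}
\exp\big(-2n(1+\eta)/N\big)-3\eta
\end{equation}
of the ordinary SNs.

Now take any schedule, a time $t>A\Lambda$, and $\alpha\in[0,A]$. An SN with $a(s,t)\le\alpha\Lambda$ was visited by a trip ending in $[t-\alpha\Lambda,t]$. Suppose there are $n$ such trips. All but the first lie inside this interval, and each takes at least $(1-\eta)B$ units of both time and energy. All but $B$ of this energy is recharged inside the interval, at one unit per slot. Hence $2(n-1)(1-\eta)B-B\le\alpha\Lambda$, which gives $2n/N\le(\alpha+3\eta)/(1-\eta)$. By~\eqref{eq:miss}, the fraction of SNs with $a(s,t)>\alpha\Lambda$ is at least
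\[
q_\eta(\alpha)=(1-\eta)\Big[\exp\Big(-\frac{(1+\eta)(\alpha+3\eta)}{1-\eta}\Big)-3\eta\Big].
\]
The times $t>A\Lambda$ form at least a fraction $1-\eta$ of the horizon, so
\begin{equation}\label{eq:no}
\OPT\ge(1-\eta)\Lambda^p\int_0^Ap\alpha^{p-1}q_\eta(\alpha)\,d\alpha .
\end{equation}
As $\eta\to0$, the ratio of the bounds~\eqref{eq:no} and~\eqref{eq:yes} tends to $(p+1)\int_0^Ap\alpha^{p-1}\exp(-\alpha)\,d\alpha$. This tends to $(p+1)!$ as $A\to\infty$. Choosing $A$ large and then $\eta\le\varepsilon$ small completes the proof.
\end{proof}

The constant $(p+1)!$ cannot be raised for the uniform scenario unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:uniform}
For all fixed $p$, $B$, and $\varepsilon>0$, U-AUS$(p,B)$ has a deterministic polynomial-time $((p+1)!+\varepsilon)$-approximation.
\end{theorem}
\begin{proof}
Let $K$ be a large constant integer and $K'=K+3B^2$. If $T<K^2$, enumerate all schedules. If $S<K^2$, use dynamic programming over the time, the battery level, and the timestamps. Assume now that $S,T\ge K^2$.

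There are at most $(S+1)^B$ feasible trips. Let an optimal schedule fly trip $R$ exactly $n_R$ times, and put $n_s=\sum_{R\ni s}n_R$. Energy balance gives $2\sum_Rt(R)n_R\le T+B$. The deliveries of $s$ cut the horizon into at most $n_s+1$ intervals, so by convexity
\begin{equation}\label{eq:convex}
\frac1S\sum_s\Big(\frac T{n_s+1}\Big)^p\le(p+1)\OPT .
\end{equation}
As $\sum_sn_s\le T$, Jensen's inequality also gives $\OPT^{1/p}\ge\frac12ST/(S+T)\ge K^2/4$.

We can compute real numbers $n_R\ge0$ satisfying the energy inequality and~\eqref{eq:convex}. To do so, replace each summand in~\eqref{eq:convex} by its linear interpolation between integers, which is convex and no smaller, and minimize by linear programming.

Put $N_\ell=\sum_{t(R)=\ell}n_R$. A \emph{frame} has, for each $\ell\in[B]$, exactly $\lceil KN_\ell/T\rceil$ parts of $2\ell$ slots. In each such part, independently, the UAV flies a trip $R$ of length $\ell$ chosen with probability $n_R/N_\ell$, and then refills its battery. A frame has at most $K(T+B)/T+B(B+1)\le K'$ slots, and we pad it to $K'$. Repeat frames independently, omitting trips that would end after $T$.

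A frame misses $s$ with probability at most $\exp(-Kn_s/T)$. Let $t$ be uniform in $[0,T]$ and let $\alpha\ge0$. The event $a(s,t)>\alpha+2K'$ requires that $t>\alpha$, and that the last $\lceil\alpha/K'\rceil$ complete frames miss $s$. Its probability is thus at most
\[
\exp\Big(-\frac\alpha T-\frac{\alpha Kn_s}{K'T}\Big)\le\exp\Big(-\frac{\alpha K(n_s+1)}{K'T}\Big).
\]
An exponential variable of mean $\mu$ has $p$th moment $p!\mu^p$. By~\eqref{eq:convex} and Minkowski's inequality, the $p$th root of the expected cost is at most
\[
2K'+\frac{K'}K\big((p+1)!\,\OPT\big)^{1/p}.
\]
Since $\OPT^{1/p}\ge K^2/4$, a large $K$ gives the stated factor. Given the choices in some parts, the distribution of each timestamp at each time is computable in polynomial time. We can therefore fix the choices one by one without increasing the conditional expected cost.
\end{proof}

\section{Algorithm Design}
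In general the trips cannot be enumerated. Also, refilling after every trip may keep urgent SNs waiting for too long. Our credit-based rounding algorithm (CRA) computes trip rates from a linear program, samples trips at these rates, and flies those that an energy credit can pay for. It does not need to know $p$.

\begin{theorem}\label{thm:alg}
There is an absolute constant $C$ such that, for every instance of the model in Section~\ref{sec:model} with costs of degree $p$, CRA computes in deterministic polynomial time a feasible schedule of cost at most $(Cp)^p\,\OPT$.
\end{theorem}

This section proves feasibility and the running time. Section~\ref{sec:perf} proves the cost bound.

\subsection{Rate Relaxation}
Put $h_s(x)=xf_s(x)$, and let $\bar f$ and $\bar h$ be the averages of $f_s$ and $h_s$ over the SNs. Put $\Omega=(p+1)\OPT$ and $\delta=B/T$. We assume $\bar f(1)>0$, since otherwise every schedule has cost zero.

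Consider a time interval of length $k$ with no delivery of $s$ in its interior. By~\eqref{eq:degree}, its contribution to the integral of $s$ in~\eqref{eq:cost} is at least
\begin{equation}\label{eq:gap}
\int_0^kf_s(x)\,dx\ge\frac{h_s(k)}{p+1}.
\end{equation}
Hence the lengths $k_i$ of all trips and stays of an optimal schedule satisfy
\begin{equation}\label{eq:block}
\sum_ik_i=T,\qquad\sum_i\bar h(k_i)\le T\Omega .
\end{equation}
In particular, $\bar h(1)=\bar f(1)\le\Omega$.

A \emph{column} is a triple $c=(R_c,L_c,\beta_c)$ with $L_c\in[T]$, $\beta_c/\delta\in[T]$, $t(R_c)\le L_c$, and $b(R_c)\le\beta_c$. For rates $x_c$, write $\lambda_s=\sum_{c:s\in R_c}x_c$. Given $r>0$, the program LP$(r)$ has variables $x_c\ge0$ and $z_{sk}\ge0$ for $s\in[S]$, $k\in[T]$:
\begin{align}
\min\quad&\sum_c\bar h(L_c)x_c+\frac1S\sum_{s,k}f_s(k)z_{sk}\label{eq:obj}\\
\text{s.t.}\quad&\sum_cL_cx_c\le1,\qquad\sum_c\beta_cx_c\le4r,\label{eq:pack}\\
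&\sum_kz_{sk}=1,\quad\sum_k\frac{z_{sk}}k\le\frac1T+\lambda_s\quad(s\in[S]).\label{eq:cov}
\end{align}

CRA uses a single recharging duration $w$. Call $(r,w)$ \emph{admissible} if $r/\delta\in[T]$, $w\in[T]$, and $\gamma:=g(w)>0$. The pair $(\delta,0)$, which stands for no recharging, is also admissible, with $\gamma:=B$.

\begin{lemma}\label{lem:pair}
For some admissible pair, LP$(r)$ has value at most $2\Omega$, and
\begin{equation}\label{eq:pair}
rw/\gamma\le2,\qquad r\bar h(w)/\gamma\le2\Omega .
\end{equation}
\end{lemma}
\begin{proof}
Let an optimal schedule have stays of lengths $w_i$. Put $G=\sum_ig(w_i)\le TB$ and $r=\delta\max\{1,\lfloor G/B\rfloor\}$.

For each of its trips $R$, add $1/T$ to the rate of the column $(R,t(R),\delta\lceil b(R)/\delta\rceil)$. The trips use at most $B+G$ energy, and the rounding adds at most $T\delta=B$. As $2B+G\le4rT$, \eqref{eq:pack} holds. The deliveries of $s$ cut the horizon into at most $T\lambda_s+1$ intervals. Let $z_{sk}$ be the fraction of the horizon covered by those of length $k$. Then~\eqref{eq:cov} holds. By~\eqref{eq:gap} and~\eqref{eq:block}, each of the two terms of~\eqref{eq:obj} is at most $\Omega$.

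If $G<B$, take $w=0$. Otherwise $rT\le G$. Choose stay $i$ with probability $g(w_i)/G$ and put $w=w_i$. By~\eqref{eq:block},
\[
\E\Big[\frac{rw}{g(w)}+\frac{r\bar h(w)}{g(w)\Omega}\Big]\le\frac{2rT}G\le2 .
\]
Some outcome therefore satisfies~\eqref{eq:pair}.
\end{proof}

\subsection{Trip Generation}
In point-to-point orienteering, we are given a symmetric metric, two endpoints, and a length budget. The task is to find a path between the endpoints, within the budget, that visits as many nodes as possible. For every fixed $\varepsilon>0$ there is a polynomial-time $(2+\varepsilon)$-approximation~\cite{ckp}. It gives a $3$-approximation for nonnegative node prizes, by discarding unreachable nodes, rounding the prizes to polynomially bounded integers, and duplicating nodes. We use it to handle two budgets, of which only the time budget may be exceeded.

\begin{lemma}\label{lem:oracle}
Let prizes $\pi_s\ge0$ and budgets $L,\beta$ be given. In polynomial time we can find a trip $R'$ with $t(R')\le3L$ and $b(R')\le\beta$ such that $9\pi(R')\ge\pi(R)$ for every trip $R$ with $t(R)\le L$ and $b(R)\le\beta$, or report that no such $R$ exists.
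\end{lemma}
\begin{proof}
For each SN $v$ with $2b_{0v}\le\beta$ and $t_{0v}\le L$, put $\sigma_v=\lfloor\beta\rfloor+\frac12-2b_{0v}>0$. If there is no such SN, no $R$ exists. Run the $3$-approximation from $0$ to $v$ in the metric $b+\frac{\sigma_v}{2L}t$, with budget $b_{0v}+\sigma_v$, and return directly to the BS. Let $R'$ be the resulting trip of largest prize.

Each such trip uses energy at most $2b_{0v}+\sigma_v$, and hence at most $\beta$ by integrality. Its outward path uses energy at least $b_{0v}$, and so takes time at most $2L$. The trip thus takes at most $3L$.

Now take $R$ with $\pi(R)>0$, and let $u\in R$ maximize $b_{0u}$. View $R$ as two paths from $0$ to $u$. Following~\cite{fs}, give a move from $i$ to $j$ the regret $b_{0i}+b_{ij}-b_{0j}\ge0$. The two paths have total regret $b(R)-2b_{0u}<\sigma_u$, so one has regret at most $\sigma_u/2$. From the other, delete the move, if any, at which the accumulated regret first exceeds $\sigma_u/2$. This leaves at most three pieces that cover $R$, each of regret at most $\sigma_u/2$.

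One piece has prize at least $\pi(R)/3$. Let it end at $v$, and note that $\sigma_v\ge\sigma_u$. Flying directly to its start and following it takes time at most $L$ and energy at most $b_{0v}+\sigma_v/2$. This path is feasible for the orienteering instance of $v$. Hence $\pi(R')\ge\pi(R)/9$.
\end{proof}

\begin{lemma}\label{lem:lp}
In polynomial time we can find $(x,z)$, with objective at most twice the value of LP$(r)$, that is feasible after two changes: columns may have $t(R_c)\le3L_c$, and $\lambda_s$ in~\eqref{eq:cov} is replaced by $9\lambda_s$.
\end{lemma}
\begin{proof}
We use the ellipsoid method~\cite{gls} with approximate separation, as in~\cite{jms}. Let $\alpha,\alpha'\ge0$ be the dual variables of~\eqref{eq:pack}, and $\pi_s\ge0$ those of the inequalities in~\eqref{eq:cov}. Apart from polynomially many explicit constraints, the dual requires
\[
\pi(R_c)\le\bar h(L_c)+\alpha L_c+\alpha'\beta_c\quad\text{for all columns }c.
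\]
Add the constraint that the dual objective is at least $\nu$. At a query point, check the explicit constraints, and apply Lemma~\ref{lem:oracle} to each of the $T^2$ pairs $(L,\beta)$. Return the inequality $9\pi(R')\le\bar h(L)+\alpha L+\alpha'\beta$ as a cut whenever it is violated.

If some query yields no cut, that point is dual feasible, and $\nu$ is at most the value of LP$(r)$. Otherwise the method ends with polynomially many cuts that exclude objective $\nu$. These cuts are dual constraints of the changed program, and the zero vector is feasible for its dual. By duality, the changed program restricted to the corresponding columns has value below $\nu$, and we solve it directly.

The value of LP$(r)$ lies between $\bar f(1)$ and $\bar f(T)$. Try $\nu=2\bar f(1),4\bar f(1),\dots$, and stop the first time the second outcome occurs.
\end{proof}

\subsection{Rounding with Energy Credit}
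Algorithm~\ref{alg} turns these rates into a random schedule. The variable $Q$ is an energy credit that grows by $r$ per step, up to $B$. The variable $A$ is a lower bound on the battery level, which ignores any energy gained in Line~\ref{ln:wait}. We call the stays in Lines~\ref{ln:re1} and~\ref{ln:re2} \emph{recharges}. The draw is well defined, because $\sum_cx_c\le1$ by~\eqref{eq:pack}.

\begin{algorithm}
\caption{Rounding for an admissible pair $(r,w)$}\label{alg}
\begin{algorithmic}[1]
\STATE $Q\leftarrow0$, $A\leftarrow B$
\FOR{$j=1,\dots,T$}
\STATE Stay for one slot; $Q\leftarrow\min\{B,Q+r\}$\label{ln:wait}
\WHILE{$A<Q-\gamma$}
\STATE Stay for $w$ slots; $A\leftarrow A+\gamma$\label{ln:re1}
\ENDWHILE
\STATE Independently of earlier steps, draw at most one column, choosing $c$ with probability $x_c/8$
\IF{a column $c$ is drawn and $\beta_c\le Q$}
\IF{$A<\beta_c$}
\STATE Stay for $w$ slots; $A\leftarrow\min\{B,A+\gamma\}$\label{ln:re2}
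\ENDIF
\STATE Fly $R_c$; $A\leftarrow A-\beta_c$; $Q\leftarrow Q-\beta_c$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

After the while loop we have $\min\{B,A+\gamma\}\ge Q$, so every trip starts with enough energy. For the pair $(\delta,0)$, we have $A-Q\ge B-T\delta=0$ throughout, and no recharge occurs. The run lasts at least $T$ slots. We cut it at time $T$, replacing an unfinished operation by a stay. This changes no AoI on $[0,T]$.

The randomness can be removed. Between steps and before time $T$, the credit is a multiple of $\delta$ in $[0,B]$. Also $A\in[0,B]$, and $A-i\gamma$ is a multiple of $\delta$ for some integer $0\le i\le T$. For one SN, the state consisting of the step, the time, $Q$, $A$, and its timestamp thus has polynomially many values. Dynamic programming over these states gives the expected cost of the SN conditional on any initial sequence of draws. Summing over the SNs, we fix the draws one by one without increasing the conditional expected cost.

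CRA applies Lemma~\ref{lem:lp} and this deterministic rounding to each of the at most $T^2+1$ admissible pairs, and returns the cheapest schedule. It runs in polynomial time, and its output is feasible.

\section{Performance Analysis}\label{sec:perf}
It suffices to bound the expected cost of Algorithm~\ref{alg} for the pair of Lemma~\ref{lem:pair}. For this pair, the objective~\eqref{eq:obj} of $(x,z)$ is at most $4\Omega$. We analyze the uncut run of $T$ steps, whose cost integrals are no smaller.

Let $L_j,\beta_j$ be the values of the column drawn in step $j$, or zero if none is drawn. By~\eqref{eq:pack}, $\E L_j\le1/8$ and $\E\beta_j\le r/2$. Define the independent, identically distributed variables
\[
d_j=3+3L_j+w\min\{1,\beta_j/\gamma\},
\]
and write $d(I)=\sum_{j\in I}d_j$. By~\eqref{eq:pair}, $\E d_j\le5$. Moreover, $d_j\le7\max\{1,L_j,w\min\{1,\beta_j/\gamma\}\}$, and $\bar h(\theta w)\le\theta\bar h(w)$ for $\theta\in[0,1]$. Therefore
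\begin{align}
\E\bar h(d_j)&\le7^{p+1}\Big(\bar h(1)+\E\bar h(L_j)+\frac{r\bar h(w)}{2\gamma}\Big)\notag\\
&\le3\cdot7^{p+1}\Omega .\label{eq:hd}
\end{align}

\begin{lemma}\label{lem:time}
An interval $I$ of steps lasts at most $d(I)+2w$ slots, and at most $d(I)$ slots if it has no recharge. The expected total number of recharges is at most $3rT/(2\gamma)$.
\end{lemma}
\begin{proof}
Let $D=A-Q$. We have $D\ge-\gamma$ at the start of every step. A recharge occurs only when $D<0$, so $D<\gamma$ just after it. Line~\ref{ln:wait} lowers $D$ by at most $r$, and trips leave it unchanged. A recharge raises $D$ by $\gamma$, less any overflow. Overflow occurs only in Line~\ref{ln:re2}, where it is at most $\min\{\gamma,A\}\le\min\{\gamma,\beta_j\}$.

Suppose that $I$ has $n\ge1$ recharges. Comparing $D$ at the start of $I$ and just after the last of them gives
\[
n\gamma\le2\gamma+\sum_{j\in I}\big(r+\min\{\gamma,\beta_j\}\big).
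\]
The interval lasts at most $\sum_{j\in I}(1+3L_j)+nw$ slots, and $rw/\gamma\le2$. This proves the duration bounds. For the whole run, $D$ starts at $B\ge\gamma$, so the term $2\gamma$ can be dropped. Taking expectations gives the last claim.
\end{proof}

A step \emph{serves} $s$ if it flies a trip that visits $s$. The next lemma shows that dropping unaffordable trips costs only a constant factor in service rate.

\begin{lemma}\label{lem:serve}
Let $\lambda_s>0$ and $m=\lceil192/\lambda_s\rceil$. Conditional on all earlier draws, $m$ consecutive steps fail to serve $s$ with probability at most $1/4$.
\end{lemma}
\begin{proof}
Put $\beta^*=\min\{B,8r/\lambda_s\}$. By~\eqref{eq:pack}, the columns with $\beta_c>\beta^*$ have total rate at most $\lambda_s/2$. Call a step \emph{rich} if $Q\ge\beta^*$ after Line~\ref{ln:wait}, and \emph{poor} otherwise. Stop at the first service of $s$ or after $m$ steps, whichever comes first, and let $\tau$ be the number of steps made.

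A rich step serves $s$ with conditional probability at least $\lambda_s/16$, and at most one service occurs. The expected number of rich steps is thus at most $16/\lambda_s$.

The quantity $\min\{Q,\beta^*\}$ lies in $[0,\beta^*]$. It rises by exactly $r$ in Line~\ref{ln:wait} of a poor step. It falls only when a trip is flown, and then by at most $\beta_j$. By Wald's identity, the expected number of poor steps is at most $(\beta^*+\frac r2\E\tau)/r\le8/\lambda_s+\E\tau/2$.

Adding the two bounds gives $\E\tau\le48/\lambda_s$. Failure implies $\tau=m$, so Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of the cost bound in Theorem~\ref{thm:alg}]
Below, $C_1,C_2,C_3$ are absolute constants. Put $\ell_s=\min\{T,1/\lambda_s\}$. By Lemma~\ref{lem:lp}, $\sum_kz_{sk}/k\le10/\ell_s$. Hence the values $k\ge\ell_s/20$ carry at least half of the mass $z_{sk}$, and
\begin{equation}\label{eq:ell}
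\frac1S\sum_sf_s(\ell_s)\le\frac{2\cdot20^p}S\sum_{s,k}f_s(k)z_{sk}\le8\cdot20^p\,\Omega .
\end{equation}
If $\lambda_s\le1/T$, the time-average cost of $s$ on $[0,T]$ is at most $f_s(T)=f_s(\ell_s)$.

Now fix $s$ with $\lambda_s>1/T$, and take $m$ from Lemma~\ref{lem:serve}. As $\lambda_s\le1$, we have $m\le193\ell_s\le193T$. Divide the steps into \emph{epochs} of $m$ steps, the last possibly shorter. There are at most $194T/m$ epochs.

For epoch $i$, let $I_i$ be the interval of steps from the start of the latest earlier epoch that served $s$ to the end of epoch $i$. If there is no such epoch, $I_i$ starts at step $1$. Both the duration of epoch $i$ and the AoI of $s$ during it are at most the duration of $I_i$. Call the epoch \emph{regular} if $I_i$ lasts at most $3d(I_i)$ slots.

\emph{Irregular epochs.} By Lemma~\ref{lem:time}, $I_i$ has a recharge and $d(I_i)<w$, so $I_i$ lasts less than $3w$ slots. Every instant of the epoch is then within $3w$ of the start of a recharge, and has AoI at most $3w$. If the run has $n$ recharges, all irregular epochs contribute at most $6wnf_s(3w)\le2\cdot3^{p+1}nh_s(w)$ to the cost integral. The expectation of this, divided by $T$, is at most
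\begin{equation}\label{eq:irr}
3^{p+2}\,rh_s(w)/\gamma .
\end{equation}

\emph{Regular epochs.} A regular epoch $i$ contributes at most $3^{p+1}h_s(d(I_i))$. For $k\le i$, let $J_k$ consist of the steps of epochs $i-k+1,\dots,i$. Let $\chi_k$ be the indicator that no epoch strictly between the first and last of these serves $s$. Then
\[
h_s(d(I_i))\le\sum_{k\le i}\chi_k\,h_s(d(J_k)).
\]
Put $Y_k=1+\sum_{j\in J_k}\min\{1,d_j/m\}$. Since $d(J_k)\le Y_k\max\{m,\max_{j\in J_k}d_j\}$, \eqref{eq:degree} gives
\begin{equation}\label{eq:split}
h_s(d(J_k))\le Y_k^{p+1}\Big(h_s(m)+\sum_{j\in J_k}h_s(d_j)\Big).
\end{equation}

Let $\E_j$ denote expectation conditional on the draw of one step $j\in J_k$. The other draws remain independent, with unchanged distributions. Lemma~\ref{lem:serve} thus applies to every full epoch not containing $j$, and $\E_j\chi_k\le4^{3-k}$.

We have $\exp(x)\le1+1.8x$ on $[0,1]$, and each of the at most $km$ other summands of $Y_k$ has mean at most $5/m$. Hence $\E_j\exp(Y_k)\le\exp(2+9k)\le\exp(11k)$. The conditional probability that $Y_k>11k+x$ is therefore at most $\exp(-x)$, which yields
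\[
\big(\E_jY_k^{2p+2}\big)^{1/(2p+2)}\le11k+2p+2 .
\]
By the Cauchy--Schwarz inequality,
\[
\E_j\big[\chi_kY_k^{p+1}\big]\le2^{3-k}(11k+2p+2)^{p+1}.
\]
This holds for every outcome of draw $j$, so we may apply it to each term of~\eqref{eq:split}. With $\Phi_s=f_s(m)+\E h_s(d_1)$, we obtain
\begin{align*}
\E h_s(d(I_i))&\le m\Phi_s\sum_{k\ge1}k2^{3-k}(11k+2p+2)^{p+1}\\
&\le(C_1p)^p\,m\Phi_s .
\end{align*}
The last step uses $(11k+2p+2)^{p+1}\le(22k)^{p+1}+(4p+4)^{p+1}$ and $\sum_kk^{p+2}2^{-k}\le2^{O(p)}(p+2)!$. Sum over the epochs, divide by $T$, and use $f_s(m)\le193^pf_s(\ell_s)$. The regular epochs contribute at most
\begin{equation}\label{eq:reg}
(C_2p)^p\big(f_s(\ell_s)+\E h_s(d_1)\big)
\end{equation}
to the expected time-average cost of $s$.

Finally, average~\eqref{eq:irr} and~\eqref{eq:reg} over the SNs, using the bound $f_s(\ell_s)$ for those with $\lambda_s\le1/T$. By~\eqref{eq:pair}, \eqref{eq:hd}, and~\eqref{eq:ell}, the expected cost is at most $(C_3p)^p\Omega$. As $\Omega\le2^p\,\OPT$, the theorem follows with $C=2C_3$.
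\end{proof}

\section{Conclusion}
For slotted AUS with symmetric metrics and costs of degree $p$, the best polynomial-time approximation factor lies between $(p+1)!$ and $(Cp)^p$ unless $\mathrm{P}=\mathrm{NP}$. In the uniform scenario, $(p+1)!$ is the exact threshold for a guarantee that holds for every constant capacity. The constant $C$ from our proof is large, and we have not evaluated CRA numerically. The exact factor for the general metric model remains open, even for linear costs, and asymmetric travel is not covered by our algorithm.

\end{document}
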